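\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{question}{Guiding Question}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Private Compression and Trimmed Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that credits $k$ of its examples may use them freely, but should not depend much on any other example. Livni, Moran, Nissim and Pabbaraju proved a dichotomy for learners that also choose these $k$ examples privately: either the class is privately learnable with no credit at all, or error $\alpha$ requires $k=\Omega(1/\alpha)$. Their proof relies on both directions of the equivalence between private learnability and finite Littlestone dimension.

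We give a short, self-contained proof that uses neither direction. It turns any one learner that credits too few examples directly into a fully private learner. The main step is to sample from a trimmed mean of output distributions. The proof recovers the stated constant, works for every $\eps$, and needs only $\delta\le 1/(100n)$.
\end{abstract}

\section{Introduction}

Differential privacy (DP) keeps every training example from having much influence on a model. For credit attribution this is more than one needs, since an example may be influential as long as it is acknowledged. Livni, Moran, Nissim and Pabbaraju~\cite{LMNP} model this by \emph{sample DP-compression schemes}, which privately select $k$ examples and are then exempt from privacy on those examples. Their dichotomy shows that a small exemption makes no new class learnable. It extends a lower bound of Alon, Bassily and Moran~\cite{ABM}, in which the exempt examples are fixed in advance.

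The proof in~\cite{LMNP}, which is the only one we know of, passes through online learning. A class that is not privately learnable has infinite Littlestone dimension, by Bun, Livni and Moran~\cite{BLM}. It therefore contains arbitrarily many thresholds. A scheme with small $k$ would give a private learner for these thresholds, contradicting the Ramsey-theoretic lower bound of Alon, Livni, Malliaris and Moran~\cite{ALMM}.

The detour avoids a specific obstacle. Removing the exempt examples leaves a learner with constant error and a fixed $\delta$. Boosting reduces the error, but it does not make $\delta$ small relative to the growing sample size, as already noted in~\cite{ABM}. Bun et al.~\cite{stable} showed how to reduce $\delta$ for finite output spaces, by passing through max-information, perfect generalization and replicability. We do it with one operation:
\begin{quote}
Compute the learner's output distribution on many disjoint samples. At each hypothesis, discount the few largest probabilities, and average.
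\end{quote}
The dichotomy then needs no Littlestone dimension, thresholds or Ramsey theory. The only outside tools are Hoeffding's inequality and the Laplace mechanism.

\paragraph{Scope.}
Three theorems are stated as main results in~\cite{LMNP}. We prove at full strength the dichotomy (their Theorem~2) and the selection bound behind it (their Theorem~3), which account for the technical work of that paper. Their Theorem~1 concerns a different definition and is an application of~\cite{dCLR}. We do not reprove it. Appendix~\ref{app} shows that, read as a statement about a single learning rule, it is incompatible with a recent lower bound.

\paragraph{Borrowed ideas.}
Diluting the sample with a dummy example is due to~\cite{ABM}, and Lemma~\ref{lem:erase} streamlines its use in~\cite{LMNP}. Our proof of the selection bound is the familiar resampling argument that privacy implies generalization in expectation (see~\cite{BNSSSU}). Lemma~\ref{lem:dom} is a crude form of the max-information bound of Rogers, Roth, Smith and Thakkar~\cite{RRST}, which is also the starting point of~\cite{stable}. Lemma~\ref{lem:boost} is boosting by filtering~\cite{Freund} with exponential weights~\cite{FS}; private boosting goes back to~\cite{DRV}. The trimmed mean is an instance of sample-and-aggregate~\cite{NRS}, and is related to the pointwise minimum of models used by Vyas, Kakade and Barak~\cite{VKB}. Our contribution is this aggregation step and the direct proof that it permits.

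\section{Definitions and Examples}

Let $\cZ=\cX\times\{0,1\}$. A mechanism $A$ is \emph{$(\eps,\delta)$-DP} if $\Pr[A(S)\in O]\le e^\eps\Pr[A(S')\in O]+\delta$ for every event $O$ and all sequences $S,S'$ of equal length that differ in one entry. We also write $A(S)$ for the output distribution on $S$. As in~\cite{LMNP}, measurability is assumed throughout.

The risk of a hypothesis is $R_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. A distribution $\cD$ is \emph{realizable} by $\cH\subseteq\{0,1\}^\cX$ if every finite i.i.d.\ sample from $\cD$ is almost surely consistent with a member of $\cH$. An \emph{$(\alpha,\beta)$-learner} for $\cH$, given an i.i.d.\ sample from any realizable $\cD$, has risk at most $\alpha$ with probability at least $1-\beta$. The \emph{expected risk} of a mechanism is averaged over both its sample and its coins.

\begin{framed}
\begin{definition}[Sample DP-Compression \cite{LMNP}]
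An \emph{$(\eps,\delta)$ sample DP-compression scheme} with sample size $n$ and size $k$ is a mechanism of the form
\[
M(S)=\rho\bigl(S|_I,\,S|_{\lnot I}\bigr),\qquad I=\kappa(S).
\]
Here $\kappa:\cZ^n\to[n]^k$ is $(\eps,\delta)$-DP, and $\rho(T,\cdot)$ is $(\eps,\delta)$-DP for each fixed $T$. The sequences $S|_I$ and $S|_{\lnot I}$ list the entries of $S$ at the selected and unselected indices.
\end{definition}
\end{framed}

\begin{definition}[DP-Learnability]\label{def:dp}
A class is \emph{DP-learnable} if, for all $\alpha,\beta,\eps,\delta\in(0,1)$, it has an $(\eps,\delta)$-DP $(\alpha,\beta)$-learner whose sample size is polynomial in $1/\alpha$, $1/\beta$, $1/\eps$ and $\log(1/\delta)$. The polynomial may depend on the class.
\end{definition}

\begin{example}[Subsampling]
The schemes with $k=0$ are the DP mechanisms. Running an arbitrary learner on a random $m$ of the $n$ examples is $(0,m/n)$-DP. Thus privacy restricts learning only when $n\delta$ is bounded.
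\end{example}

\section{Main Theorems}

\begin{question}
Can a scheme that credits far fewer than $1/\alpha$ examples be converted directly into a private learner?
\end{question}

Our proof of the dichotomy is such a conversion.

\begin{framed}
\begin{theorem}[The Dichotomy; {\cite[Theorem 2]{LMNP}}]\label{thm:main}
For any class $\cH$, precisely one of these statements holds.
\begin{enumerate}
\item $\cH$ is DP-learnable.
\item For all $0<\alpha\le 1/8$, every $(\eps,\delta)$ sample DP-compression scheme with $\delta\le 1/(100n)$ that is an $(\alpha,1/32)$-learner for $\cH$ has size
\[
k\ \ge\ \frac{1}{64e^{\eps}\alpha}.
\]
\end{enumerate}
\end{theorem}
\end{framed}

The quantitative statement in~\cite{LMNP} takes $\eps=0.05$ and $\delta=1/(3000n^2\log n)$, and concludes $k\ge 1/(68\alpha)$. Since $64e^{0.05}<68$, we recover that constant under weaker privacy assumptions. The demanding form of Definition~\ref{def:dp} loses nothing: by the case $k=0$, a single private $(1/8,1/32)$-learner with $\delta\le1/(100n)$ already implies it.

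The proof uses the following limit on how strongly a private selection can favor an event.

\begin{framed}
\begin{theorem}[Private Selection; {\cite[Theorem 3]{LMNP}}]\label{thm:select}
Let $\kappa:\cZ^n\to[n]^k$ be $(\eps,\delta)$-DP with $k\ge1$, let $S=(z_1,\dots,z_n)\sim\cD^n$, and let $E$ be an event with $\cD(E)=p$. If $Z$ is the fraction of selected indices $i$ for which $z_i\in E$, then
\[
pe^{-\eps}(1-n\delta)\ \le\ \E[Z]\ \le\ p(e^\eps+n\delta).
\]
In particular, $pe^{-\eps}-n\delta\le\E[Z]\le pe^\eps+n\delta$.
\end{theorem}
\end{framed}

\section{Technical Background and Proofs}

We remove the credited examples, then reduce $\delta$, then reduce the error. The proof of Theorem~\ref{thm:select}, which is independent of the rest, comes last.

\subsection{Reduction: Erasing the credited examples}

For an example $z_0$, let $\cH_{z_0}$ consist of the members of $\cH$ that are consistent with $z_0$.

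\begin{lemma}[A Weak Private Learner]\label{lem:erase}
Suppose that a scheme $M$ with parameters $\eps,\delta,n,k,\alpha$ violates item~2 of Theorem~\ref{thm:main}. For every $z_0\in\cZ$ there is a $(2\eps,2\delta)$-DP mechanism on $n$ examples whose expected risk is at most $0.3$ on every distribution realizable by $\cH_{z_0}$.
\end{lemma}

\begin{proof}
Keep each input example independently with probability $p=8\alpha$, and otherwise replace it by $z_0$. Call the result $\tilde S$. Draw $I=\kappa(\tilde S)$ and output
\[
\rho\bigl((z_0,\dots,z_0),\ \tilde S|_{\lnot I}\bigr),
\]
with one copy of $z_0$ in place of each selected entry.

\emph{Privacy} is the usual composition argument. Fix the replacement coins, so that neighboring inputs give sequences $\tilde S,\tilde S'$ differing in at most one entry. Let $u(I),u'(I)$ be the probabilities of an output event in the two runs, given $I$. The first argument of $\rho$ is the same in both runs, so $u\le v+\delta$, where $v=\min\{1,e^\eps u'\}$. As $v$ takes values in $[0,1]$, the privacy of $\kappa$ gives
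\[
\E\,u(\kappa(\tilde S))\le e^\eps\,\E\,v(\kappa(\tilde S'))+2\delta\le e^{2\eps}\,\E\,u'(\kappa(\tilde S'))+2\delta .
\]

\emph{Accuracy.} If $\cD$ is realizable by $\cH_{z_0}$, then $\tilde S$ is i.i.d.\ from the mixture $\tilde\cD=p\cD+(1-p)\mathbf 1_{z_0}$, which is realizable by $\cH$. Since $R_{\tilde\cD}\ge pR_\cD$, we have $R_\cD(M(\tilde S))\le\alpha/p=1/8$ except with probability $1/32$. Our output equals $M(\tilde S)$ unless some selected entry differs from $z_0$. By Theorem~\ref{thm:select} with $E=\cZ\setminus\{z_0\}$, this has probability at most $kp(e^\eps+n\delta)\le1.01/8$. The expected risk is therefore at most $1/8+1/32+1.01/8<0.3$.
\end{proof}

\subsection{Amplification: A trimmed mean of output distributions}

We first show that, on random samples, the output distributions of a private mechanism lie mostly below one fixed measure.

\begin{lemma}[Domination]\label{lem:dom}
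Let $A$ be $(\eps,\delta)$-DP, let $S\sim\cD^n$, and let $P$ be the average of the distributions $A(S)$. Put $K=(2e^\eps)^n$. Then $A(S)\le KP+\nu_S$ for a nonnegative measure $\nu_S$ whose expected total mass is at most $2n\delta$.
\end{lemma}

\begin{proof}
Let $F_i$ be the output distribution given the first $i$ examples, so that $F_0=P$ and $F_n=A(S)$. Averaging the privacy inequality over a replacement for the $i$th example, and over all later examples, gives $F_i(O)\le e^\eps F_{i-1}(O)+\delta$ for every $O$.

Let $O_i$ be the set where the density of $F_i$ exceeds $2e^\eps$ times that of $F_{i-1}$. Then $F_i(O_i)\le F_i(O_i)/2+\delta$, so $F_i(O_i)\le2\delta$. As $O_i$ depends only on the first $i$ examples, $\E F_n(O_i)=\E F_i(O_i)\le2\delta$. Outside $\bigcup_iO_i$ we have $F_n\le KF_0$. Take $\nu_S$ to be the restriction of $F_n$ to $\bigcup_iO_i$.
\end{proof}

\begin{lemma}[Trimmed Mean]\label{lem:trim}
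Let $A$ be an $(\eps,\delta)$-DP mechanism on $n$ examples. For all $\eps',\delta'\in(0,1)$ there is an $(\eps',\delta')$-DP mechanism on $O_{n,\eps}(\log(2/\delta')/\eps')$ examples whose expected risk, on every $\cD$, exceeds that of $A$ by at most $2n\delta+0.02$.
\end{lemma}

\begin{proof}
With $K$ as above, set
\[
w_j=\min\{1,\ \delta'e^{(j-1)\eps'}\},\qquad J=\lceil\ln(1/\delta')/\eps'\rceil,\qquad B=\lceil100KJ+200/\eps'\rceil .
\]
Note that $w_j=1$ for $j>J$. Split the input into blocks $S_1,\dots,S_B$ of size $n$, and let $f_i$ be the density of $A(S_i)$ with respect to a common dominating measure. At each hypothesis $h$, sort these values as $f_{(1)}(h)\ge\dots\ge f_{(B)}(h)$, and define
\[
q(h)=\frac{0.99}{B}\sum_{j=1}^B w_j\,f_{(j)}(h).
\]
The measure with density $q$ does not depend on the dominating measure, and its mass is at most $0.99$. Draw the output from this measure; with the remaining probability $r\ge0.01$, output the all-zero hypothesis.

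\emph{Privacy.} Changing one example changes one density, say from $f_i$ to $f_i'$. Mark the new quantities with primes. The sorted values interlace, $f'_{(j+1)}\le f_{(j)}$, and the weights satisfy $w_{j+1}\le e^{\eps'}w_j$. Hence
\[
q'\le e^{\eps'}q+\delta'f'_{(1)}/B .
\]
The last term integrates to at most $\delta'$, because $f'_{(1)}$ is at most a sum of $B$ probability densities.

It remains to compare $r'$ with $r$. At each $h$ the sorted values all move in the same direction, by $|f_i(h)-f_i'(h)|$ in total. So $|q-q'|\le|f_i-f_i'|/B$, and $r'\le r+2/B\le r+\eps'/100\le e^{\eps'}r$. The two bounds together give $(\eps',\delta')$-DP.

\emph{Accuracy.} Since $q\le\frac1B\sum_if_i$, the expected risk is at most that of $A$ plus $\E r$. By Lemma~\ref{lem:dom}, the sum $f_{(1)}+\dots+f_{(J)}$ is, as a measure, at most $JKP+\sum_i\nu_{S_i}$. Only these $J$ terms are discounted by the weights, so
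\[
\E r\ \le\ 0.01+\frac1B\,\E\!\int\sum_{j\le J}f_{(j)}\ \le\ 0.01+\frac{JK}{B}+2n\delta\ \le\ 0.02+2n\delta.\qedhere
\]
\end{proof}

\subsection{Lower Bound: Boosting and the dichotomy}

\begin{lemma}[Boosting by Filtering]\label{lem:boost}
Let $W$ be an $(\eps,\delta)$-DP mechanism on $m$ examples, with expected risk at most $0.36$ on every distribution realizable by some class. For each $\eta\in(0,1)$ there is an $(\eps,\delta)$-DP mechanism on $\mathrm{poly}(m,1/\eta)$ examples with expected risk at most $\eta$ on the same distributions.
\end{lemma}

\begin{proof}
We build $h_1,\dots,h_T$ and output their majority vote. Let $N_t(z)$ count the mistakes of $h_1,\dots,h_t$ on $z$. In round $t+1$, take $m$ fresh blocks of $\lceil2^T\ln(25m)\rceil$ examples each, and accept each example $z$ independently with probability $2^{N_t(z)-T}$. From each block take the first accepted example, or the last example if none is accepted. Run $W$ on these $m$ examples to obtain $h_{t+1}$.

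Each input example belongs to one round. Given the earlier rounds and the acceptance coins, it affects at most one input of $W$, and the later rounds are post-processing. So the mechanism is $(\eps,\delta)$-DP.

Condition on the first $t$ rounds. The probability that some block accepts nothing is at most $m/(25m)=0.04$. Otherwise $W$ receives an i.i.d.\ sample from $\cD_t\propto2^{N_t}\cD$, which is realizable. Hence $\E R_{\cD_t}(h_{t+1})\le0.4$. The potential $\Phi_t=\E_{z\sim\cD}2^{N_t(z)}$ satisfies $\Phi_{t+1}=\Phi_t(1+R_{\cD_t}(h_{t+1}))$, so $\E\Phi_T\le1.4^T$. The vote errs on $z$ only if $N_T(z)\ge T/2$. Its expected risk is thus at most $(1.4/\sqrt2)^T$, which is at most $\eta$ for some $T=O(\log(2/\eta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose item~1 holds. A DP learner is a scheme with $k=0$. Its sample size $n$ is polylogarithmic in $1/\delta$, so a small enough $\delta$ lies below $1/(100n)$, or below any other inverse polynomial in $n$. Thus item~2 fails.

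Conversely, suppose that some scheme violates item~2, and fix target parameters $\alpha',\beta',\eps',\delta'$. Pick any $x_0\in\cX$. For each $y\in\{0,1\}$, Lemmas~\ref{lem:erase} and~\ref{lem:trim} give an $(\eps',\delta')$-DP mechanism for $\cH_{(x_0,y)}$ with expected risk at most $0.3+4n\delta+0.02\le0.36$. Lemma~\ref{lem:boost} lowers this to $\alpha'\beta'/4$. Run the two resulting mechanisms on disjoint samples to obtain $g_0$ and $g_1$.

A distribution realizable by $\cH$ is realizable by one of the two subclasses. Otherwise, concatenating two independent samples would contradict both subclasses with positive probability. So by Markov's inequality, one of $g_0,g_1$ has risk at most $\alpha'/2$, except with probability $\beta'/2$.

On $s$ fresh examples, compute the difference between their numbers of mistakes, add Laplace noise of scale $2/\eps'$, and output the apparent winner. If their risks differ by more than $\alpha'/2$, then by Hoeffding's inequality the worse one wins with probability at most $e^{-s\alpha'^2/32}+e^{-s\alpha'\eps'/8}$. This is at most $\beta'/2$ for some $s=O(\log(2/\beta')/(\alpha'^2\eps'))$, so we have an $(\alpha',\beta')$-learner. It is $(\eps',\delta')$-DP because its three private steps use disjoint data, and its sample size is polynomial as required. Thus item~1 holds.
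\end{proof}

\subsection{Private selection by resampling}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $\pi_i(S)$ be the probability, for fixed $S$, that a uniformly random member of $\kappa(S)$ equals $i$. Then $\sum_i\pi_i(S)=1$ and $\E[Z]=\sum_i\E\bigl[\mathbf 1[z_i\in E]\,\pi_i(S)\bigr]$. Let $S^i$ be $S$ with $z_i$ redrawn independently. By privacy,
\[
e^{-\eps}\bigl(\pi_i(S^i)-\delta\bigr)\le\pi_i(S)\le e^\eps\pi_i(S^i)+\delta .
\]
Multiply by $\mathbf 1[z_i\in E]$, take expectations, and sum over $i$. Since $S^i$ is independent of $z_i$ and distributed as $S$, we have $\sum_i\E\bigl[\mathbf 1[z_i\in E]\,\pi_i(S^i)\bigr]=p$. Both bounds follow.
\end{proof}

\section{Conclusion}

The dichotomy follows from a black-box conversion that never examines the combinatorial structure of the class. That structure is needed only to decide which side a given class is on. For instance, classes of infinite Littlestone dimension are not DP-learnable~\cite{ALMM}, so they satisfy item~2. We have not tried to make the conversion efficient: it evaluates output densities, and its class-dependent constant is exponential in the sample size of the original scheme.

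\appendix
\section{On the upper bound for counterfactual attribution}\label{app}

Nothing above depends on this appendix. A \emph{$(0,0)$-counterfactual credit attributor} (CCA) outputs a hypothesis and a list $R$ of input examples. Whenever $z_i\notin R$ has positive probability, the output conditioned on this event must be distributed as the output on the input with $z_i$ deleted.

Theorem~1 of~\cite{LMNP} asserts that every class of VC dimension $d$ has a CCA learning rule crediting $O(d\log n)$ examples. A learning rule is defined there as one mechanism serving all $\alpha$ and $\beta$. If the bound on credit is required at all sample sizes, the assertion fails. We deduce this from a preprint of Hanneke and Shaeiri, adapting their argument for stable compression.

Their result~\cite[Theorem 1]{HS} is as follows. There is $c>0$ such that, for all large $d$, some class $\cH$ of VC dimension $d$ on a finite domain $\cX$ has this property: if sets $T_h\subseteq\cX$ are chosen so that any distinct $h,g\in\cH$ disagree somewhere on $T_h\cup T_g$, then $\max_h|T_h|\ge cd^2$.

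\begin{proposition}
Fix $C$ and let $d$ be large enough. Regard this $\cH$ as a class on $\cX\times[0,1]$ that ignores the second coordinate. No $(0,0)$-CCA $M$ has both of these properties:
\begin{enumerate}
\item[(a)] for all $\alpha,\beta\in(0,1/2)$, it is an $(\alpha,\beta)$-learner at some sample size $n\le Cd\log(d/(\alpha\beta))/\alpha$;
\item[(b)] on realizable inputs of every length $n\ge1$, it credits at most $Cd\log(2n)$ examples.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider realizable inputs $S$ with distinct entries. Suppose a subsequence $W$ contains $R$ with positive probability. Deleting the other entries one at a time shows that
\[
M(W)\text{ is distributed as }M(S)\text{ conditioned on }R\subseteq W.\tag{$*$}
\]
In particular, a nonempty credited set $R$ of positive probability can also be credited when it is the whole input. So (b) gives $|R|\le Cd\log(2|R|)$, whence $|R|\le k_0=O_C(d\log d)$.

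Take $\alpha=1/(3|\cX|)$. By (a), we can take $\beta$ so small that the corresponding $n$ satisfies $2|\cH|\beta<(n+1)^{-k_0}$. Measure distances under the uniform distribution on $\cX\times[0,1]$. By averaging, there is a sequence $U$ of $n$ distinct points such that, for every $h\in\cH$, the output on $U$ labeled by $h$ is within $\alpha$ of $h$ except with probability $|\cH|\beta$. Let $R_h$ be the most likely set of credited positions on this input, with ties broken by a fixed order on the subsets of $[n]$. Its probability is at least $(n+1)^{-k_0}$. Given that $R_h$ is the credited set, the output is therefore within $\alpha$ of $h$ with probability above $1/2$.

Suppose $h$ and $g$ agree at the positions $R_h\cup R_g$, and let $W$ be their common labeled subsequence there. By $(*)$, both $R_h$ and $R_g$ are the most likely credited set of $M(W)$ under the same tie-breaking, so they are equal. Given this set, the output is within $\alpha$ of both $h$ and $g$ with positive probability. This forces $h=g$. The $\cX$-coordinates of the points at positions $R_h$ thus form sets $T_h$ as above, of size at most $k_0<cd^2$, a contradiction.
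\end{proof}

The proposition does not cover rules tuned to one pair $(\alpha,\beta)$. For those, the proof in~\cite{LMNP} rests on \cite[Lemma~3.3]{dCLR}, which argues round by round that conditioning adaptive sampling to avoid a point is the same as deleting that point. We could not justify this step, because conditioning on later rounds can reweight earlier ones. For example, draw one of $a,b,c$ uniformly, and then draw again with weights $(1,1,2)$ after $a$ and $(1,1,1)$ otherwise. Given that $c$ is never drawn, the first draw is $a$ with probability $3/7$. With $c$ deleted, that probability is $1/2$. We neither prove nor refute the tuned statement.

\end{document}
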